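# Cross-validatory predictive selection of linear models when the training samples are chosen after seeing the data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chakrabarti and Samanta gave conditions under which a linear model selected by averaged log cross-validatory predictive densities does asymptotically as well as an oracle, for training samples that use all observations equally often. We ask what survives if such training samples are chosen after the responses have been seen. With $n$ observations and training samples of size $m=o(n)$, the worst choice can raise the loss by $\sigma^2m/n$ if the error variance $\sigma^2$ is known, and by $2\sigma^2(m/n)\log(n/m)$ if it is not. Both constants are exact. For random designs of fixed dimension we determine, apart from boundary cases, which models can be made to win. With unknown variance the answer is given by a covering linear program. In both cases it is enough to reorder the rows of the data. Under the priors $(\sigma^2)^{-1-\gamma p/2}$, consistency holds for all choices simultaneously if $\gamma>1/2$ and can be destroyed if $\gamma<1/2$. Using all pairs of observations equally often removes these effects.

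*AMS subject classifications:* Primary 62J05; secondary 62F15.

*Keywords and phrases:* cross-validation, data-dependent splits, intrinsic Bayes factor, oracle.

## Contents

1. Introduction
2. Basic results – the case of known $\sigma^2$
3. The case of unknown $\sigma^2$
4. Consistency in the "model true" case
5. Other schemes and other criteria
6. Concluding remarks

Appendix

## 1. Introduction

Whoever selects a model by cross-validation has to decide how to split the data. The standard theory, from Li [9] and Shao [11] to the work surveyed in [1], takes the splits to be fixed in advance or drawn independently of the responses. In practice they need not be. Folds are stratified on the response, sorted files are cut into consecutive blocks, and an analyst may try several splits before reporting one. One would like to know how far such choices can move the conclusion.

The question takes a precise form for the criterion studied by Chakrabarti and Samanta [6]. This is the log predictive density of the remaining observations given a training sample, averaged over training samples. It underlies the geometric intrinsic Bayes factor [2] and the cumulative cross-validation score [7]. The only combinatorial restriction in [6] is *balance*: every observation must be used for training equally often. The theorems there say that each balanced choice satisfying some regularity conditions succeeds with probability tending to one. We ask whether all balanced choices succeed on the same data, and if not, which models they can select.

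Sensitivity to training samples has been considered before. Berger and Pericchi [3] discuss how they should be chosen and weighted. The closest work is that of Betancourt, Clare and Pericchi [4]. In the spirit of Spiegelhalter and Smith [13], they bound the intrinsic Bayes factor of two nested models by its extreme value over a single minimal training sample. Ritzwoller and Romano [10] show that the random choice of folds can change the selected model, and they control this randomness by aggregation. Reordering the data is a known way of attacking stochastic gradient descent [12]. Viewing a balanced choice as a splitting of the empirical distribution is analogous to Bayesian persuasion [8]. We know of no earlier result that finds the worst-case loss, or the selectable models, over balanced training samples that depend on the responses.

We now describe the setup. Let $y=\mu+e\in\mathbb R^n$, where the $e_i$ are i.i.d. with mean $0$ and variance $\sigma^2>0$. A model $\alpha$ in the list $\mathcal A_n$ uses $p(\alpha)$ columns $X(\alpha)$ of an $n\times p_n$ matrix $X$. Let $P(\alpha)$ and $P$ be the projections on the column spaces of $X(\alpha)$ and $X$. The loss and the risk of $\alpha$ are
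$$L_n(\alpha)=\frac{\|\mu-P(\alpha)y\|^2}{n},\qquad R_n(\alpha)=\Delta_n(\alpha)+\frac{\sigma^2p(\alpha)}n,$$
where $\Delta_n(\alpha)=\|\mu-P(\alpha)\mu\|^2/n$. Their minima over $\mathcal A_n$ are $L_n^*$ and $R_n^*$, and $\alpha^*$ minimizes $R_n$.

Training samples have size $m$, which is $n-k$ in [6]. Put
$$c=m/n,\qquad \lambda=\log(n/m).$$
As in [6], we assume $m\to\infty$ and $c\to0$, except in Proposition 5.1(a). A *scheme* is a finite balanced list of $m$-subsets $T$ of $\{1,\dots,n\}$, on each of which the submatrix $X_T$ has full column rank. We write $\langle\cdot\rangle$ for the average over the list. Balance means that
$$\Big\langle \frac1m\sum_{i\in T}v_i\Big\rangle=\frac1n\sum_{i=1}^nv_i\quad\text{for all }v\in\mathbb R^n.\tag{1.1}$$

Let $ns(\alpha)$ be the residual sum of squares of model $\alpha$ on the whole sample, and $ms_T(\alpha)$ the one obtained by fitting it on $T$. Put
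$$a_T(\alpha)=\log\frac{|X'(\alpha)X(\alpha)/n|}{|X_T'(\alpha)X_T(\alpha)/m|},\qquad D(\alpha)=\lambda p(\alpha)+\langle a_T(\alpha)\rangle .$$
Up to a factor $n$ and additive constants, the criteria (2.1) and (3.1) of [6] are
$$G(\alpha)=ns(\alpha)-m\langle s_T(\alpha)\rangle+\sigma^2D(\alpha)\qquad(\sigma^2\text{ known}),\tag{1.2}$$
$$H(\alpha)=n\log s(\alpha)-m\langle\log s_T(\alpha)\rangle+D(\alpha)\qquad(\sigma^2\text{ unknown}).\tag{1.3}$$
The selected model $\hat\alpha$ is a minimizer of the criterion.

Our lower bounds need only very simple schemes. Call $m$ cyclically consecutive positions among $1,\dots,n$ an *arc*, and fix for each $n$ any balanced list of arcs. One may take all $n$ arcs, or $n/m$ disjoint blocks if $m$ divides $n$. Placing the observations in the $n$ positions turns this list into a scheme, which we call a *reordering*.

Sections 2 and 3 treat $G$ and $H$. Each gives a bound for fixed designs of growing dimension, and then a description of the selectable models which shows that the bound is exact. Section 4 concerns consistency. Section 5 gives a remedy and a comparison with ordinary cross-validation. The proofs are in the Appendix.

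## 2. Basic results – the case of known $\sigma^2$

The following inequalities hold for every data set, so it does not matter how the scheme was chosen. Part (a) is inequality (6.10) of [6] with $y$ in place of $\mu$.

**Lemma 2.1.** *For every scheme:*

(a) $\langle s_T(\alpha)\rangle\le s(\alpha)$;

(b) *if $\alpha\subset\alpha'$, then $s_T(\alpha')\le s_T(\alpha)$ and $0\le\langle a_T(\alpha)\rangle\le\langle a_T(\alpha')\rangle$.*

For a fixed design we assume
$$p_n\lambda=o(nR_n^*),\qquad \langle a_T(\alpha^*)\rangle=o_p(nR_n^*).\tag{2.1}$$
These are condition (2.3) of [6] and a weak form of its condition (2.7).

**Theorem 2.1.** *Let the scheme be any function of the data such that (2.1) holds. Then the minimizer of $G$ satisfies*
$$L_n(\hat\alpha)\le(1+o_p(1))\,(L_n^*+\sigma^2c).$$
*In particular, $L_n(\hat\alpha)/L_n^*\to1$ in probability if $m=o(nR_n^*)$.*

To see whether the extra term is needed, we take independent rows, as in Remark 2.1 of [6].

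**Condition (R).** The list $\mathcal A$ is a fixed family of subsets of $\{1,\dots,d\}$. Every model also contains an intercept, so that $p(\alpha)=|\alpha|+1$. The regressors $x_i\in\mathbb R^d$ are i.i.d. and independent of the errors. Both $x_i$ and $e_i$ have bounded densities and finite fourth moments. The mean is $\mu_i=\tau_ng(x_i)$, where $Eg(x_i)^4<\infty$ and $\tau_n$ is bounded. Finally, $m/\log n\to\infty$.

The function $g$ need not be linear. Under (R), all $o_p$ and $O_p$ statements about an unspecified scheme are uniform over schemes. Let $C_T$ be the sample covariance matrix, with divisor $m$, of the vectors $z_i=(x_i,y_i)$, $i\in T$. The next lemma limits how degenerate a training sample can be.

**Lemma 2.2.** *Under (R) there is a constant $K\ge0$ such that, with probability tending to one, $\log|C_T|\ge-2\lambda-K$ for all $T$ of size $m$.*

Put
$$t_T=1+\frac1m\sum_{i\in T}\|z_i\|^2,\qquad \kappa_T=K+(d+1)\log t_T.$$
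Arrange the $d+1$ coordinates of $z$ in any order. Let $v_j$ be the mean squared residual on $T$ when the $j$th coordinate is regressed on an intercept and its predecessors. Then $v_j\le t_T$ and $\prod_j v_j=|C_T|$. On the event of Lemma 2.2, therefore,
$$\sum_{j=1}^{d+1}\log(t_T/v_j)\le2\lambda+\kappa_T,\quad\text{and every summand is nonnegative.}\tag{2.2}$$
In particular,
$$-2\lambda-\kappa_T\le\log s_T(\alpha)\le\kappa_T,\qquad |a_T(\alpha)|\le2\lambda+\kappa_T+O_p(1).\tag{2.3}$$
By (1.1), Jensen's inequality and the bound $\max_Tt_T=O_p(1/c)$,
$$\langle\kappa_T\rangle=O_p(1),\qquad\max_T\kappa_T=O_p(\lambda),\qquad D(\alpha)=O_p(\lambda).\tag{2.4}$$

Let $\delta(\alpha)=\min_{b_0,b}E\{g(x)-b_0-b'x_\alpha\}^2$. Call $\alpha_0\in\mathcal A$ *reduced* if no candidate $\alpha\subsetneq\alpha_0$ has $\delta(\alpha)=\delta(\alpha_0)$. Put
$$\operatorname{gap}(\alpha_0)=\delta(\alpha_0)-\min_{\alpha\in\mathcal A}\delta(\alpha).$$

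**Theorem 2.2.** *Assume (R) with $\tau_n^2=c$, and let $\alpha_0\in\mathcal A$. The following hold with probability tending to one.*

(a) *If $\alpha_0$ is reduced and $\operatorname{gap}(\alpha_0)<\sigma^2$, some reordering makes $\alpha_0$ the unique minimizer of $G$.*

(b) *If $\alpha_0$ is not reduced, or if $\operatorname{gap}(\alpha_0)>\sigma^2$, no scheme makes $\alpha_0$ a minimizer of $G$.*

**Remark 2.1.** Here $L_n(\alpha)=c\{\delta(\alpha)+o_p(1)\}$, so the constant in Theorem 2.1 cannot be lowered. Suppose also that all $\delta(\alpha)$ are positive. Then $nR_n(\alpha)$ is of order $m$, and by (2.4) the conditions of Theorem 2.1 of [6] hold in probability for all schemes at once. Yet the reordering in (a) has limiting loss ratio $\delta(\alpha_0)/\min_\alpha\delta(\alpha)$, which can be arbitrarily large. It is thus essential to that theorem that the training samples do not depend on $y$.

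**Remark 2.2.** The reordering groups the observations by the values of $x_j-\eta e$, $j\notin\alpha_0$, for a small $\eta$. Within a group, each regressor outside $\alpha_0$ predicts the error almost perfectly, with a slope that is wrong for the rest of the data. Using the unobserved errors is harmless in an existence proof. The criterion is observable, so a successful order can be found by search.

## 3. The case of unknown $\sigma^2$

In $H$ the fit to the training sample enters through its logarithm. A nearly perfect fit now has a larger effect, limited only by how close to perfect it can be made.

**Theorem 3.1.** *Consider a fixed design. Suppose that $e_1$ has a bounded density, $p_n=o(m)$, and $R_n^*$ is bounded. Let the scheme be any function of the data such that (2.1) holds. Then the minimizer of $H$ satisfies*
$$L_n(\hat\alpha)\le(1+o_p(1))\,(L_n^*+2\sigma^2c\lambda).$$
*In particular, $L_n(\hat\alpha)/L_n^*\to1$ in probability if $m\lambda=o(nR_n^*)$.*

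The last condition is automatic under condition (3.3) of [6], which keeps $R_n^*$ away from zero.

The selectable models are no longer described by the gap. Inequality (2.2) acts as a budget, which must be shared among the regressors that are to be kept out. Define $\operatorname{cost}(\alpha_0)$ as the value of the linear program
$$\min\sum_{j\notin\alpha_0}w_j\quad\text{subject to}\quad w_j\ge0,\quad\sum_{j\in\alpha\setminus\alpha_0}w_j\ge\delta(\alpha_0)-\delta(\alpha)\ \text{ for all }\alpha\in\mathcal A.\tag{3.1}$$
A training sample may contain many approximate linear relations, each involving several regressors. The following lemma shows that their combined effect can always be charged to single regressors.

**Lemma 3.1.** *Fix $\alpha_0$ and a set $T$ satisfying (2.2). There are numbers $\omega_j(T)\ge0$, $j\notin\alpha_0$, with $\sum_j\omega_j(T)\le2\lambda+\kappa_T$, such that for every $\alpha\subset\{1,\dots,d\}$,*
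$$\log\frac{s_T(\alpha_0)}{s_T(\alpha)}\le\sum_{j\in\alpha\setminus\alpha_0}\omega_j(T)+2\log(d+1).$$

**Theorem 3.2.** *Assume (R) with $\tau_n^2=c\lambda$, and let $\alpha_0\in\mathcal A$. The following hold with probability tending to one.*

(a) *If $\alpha_0$ is reduced and $\operatorname{cost}(\alpha_0)<2\sigma^2$, some reordering makes $\alpha_0$ the unique minimizer of $H$.*

(b) *If $\alpha_0$ is not reduced, or if $\operatorname{cost}(\alpha_0)>2\sigma^2$, no scheme makes $\alpha_0$ a minimizer of $H$.*

The reordering in (a) is explicit. Divide the rows into one group for each $j\notin\alpha_0$, with sizes obtained from a solution of (3.1), and sort group $j$ by $x_j-y$.

**Remark 3.1.** We always have
$$\operatorname{gap}(\alpha_0)\le\operatorname{cost}(\alpha_0)\le(d-|\alpha_0|)\operatorname{gap}(\alpha_0).$$
For a nested list the cost equals the gap, since all the weight can be put on one regressor of the next model. The constant $2$ in Theorem 3.1 is therefore exact.

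For the other extreme, let the $d$ regressors be close proxies of one useful variable, and let all subsets be candidates. The cost of the intercept-only model is then nearly $d$ times its gap. Proxies thus make an effect harder to hide when $\sigma^2$ is unknown, whereas by Theorem 2.2 they give no such protection when it is known.

## 4. Consistency in the "model true" case

Assume (R) with $\tau_n=1$ and $g(x)=\beta_0+\beta'x$. Suppose that $\alpha^\dagger=\{j:\beta_j\ne0\}$ is a candidate. The correct models are those that contain $\alpha^\dagger$.

With $\sigma^2$ unknown, the form of the prior now matters. Let the regression coefficients and $\sigma^2$ have prior density proportional to
$$(\sigma^2)^{-1-\gamma p(\alpha)/2},\qquad0\le\gamma\le1,$$
and put $\theta=\theta(\alpha)=(1-\gamma)p(\alpha)$. The marginal density of $y$ is
$$(2\pi)^{-(n-p(\alpha))/2}\,|X'(\alpha)X(\alpha)|^{-1/2}\,\Gamma\!\left(\tfrac{n-\theta}2\right)\{ns(\alpha)/2\}^{-(n-\theta)/2}.$$
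The predictive density is this expression divided by the corresponding one for $T$. We have $\Gamma(u-b)/\Gamma(u)\sim u^{-b}$ as $u\to\infty$. Hence, up to a constant, minus twice the averaged log predictive density is
$$H_\gamma(\alpha)=(n-\theta)\log s(\alpha)-(m-\theta)\langle\log s_T(\alpha)\rangle+D(\alpha)+o(1),\tag{4.1}$$
where the $o(1)$ term is nonrandom.

Thus $H$, the criterion displayed in [6], belongs to the Jeffreys-rule prior $\gamma=1$. The prior $1/\sigma^2$ named there is $\gamma=0$. Since $H_\gamma-H=O_p(\lambda)$, the proof of Theorem 3.2 applies to every $\gamma$ when $\alpha_0$ is reduced. For consistency the difference is decisive.

**Theorem 4.1.** *In this setting the following hold with probability tending to one.*

(a) *For $G$, and for $H_\gamma$ with $\gamma>1/2$, every scheme selects $\alpha^\dagger$.*

(b) *For $H_\gamma$ with $\gamma<1/2$, the reordering that sorts the rows by $e_i$ selects a correct model of the largest available dimension.*

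**Remark 4.1.** If $\beta=0$, sorting by $e_i$ is the same as sorting by $y_i$. Under the prior $1/\sigma^2$, a file of pure noise that is sorted by the response and cut into blocks therefore leads to the largest model. It is noted in [4] that the bound obtained there is informative for the Jeffreys prior and fails for the reference prior. Theorem 4.1 shows that the failure occurs with actual, balanced training samples of growing size, and that the dividing line lies halfway between the two priors.

## 5. Other schemes and other criteria

Call a scheme *pairwise balanced* if every pair of observations lies in the same number of training samples. Examples are the list of all $m$-subsets and the blocks of any balanced incomplete block design, however its points are labelled.

**Theorem 5.1.** *Assume (R). Uniformly over pairwise balanced schemes,*
$$G(\alpha)=(n-m)s(\alpha)+\sigma^2\lambda p(\alpha)+O_p(1),$$
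*and the minimizer of $G$, or of any $H_\gamma$, satisfies*
$$L_n(\hat\alpha)\le(1+o_p(1))L_n^*+O_p(\lambda/n).$$
*In the setting of Section 4, for each $\gamma\in[0,1]$, all pairwise balanced schemes select $\alpha^\dagger$ with probability tending to one.*

Under (R) and pairwise balance, then, the condition $\lambda=o(nR_n^*)$ of [6] gives optimality for all choices simultaneously.

The protection in Theorem 4.1(a) depends both on the training samples being small and on the use of the predictive density.

**Proposition 5.1.** *Let $y_i=\beta x_i+e_i$, where $\beta\ne0$ is fixed and the $x_i$ and $e_i$ are independent $N(0,1)$ variables. Let the candidates be $\emptyset$ and $\{1\}$, both with an intercept. Sort the rows by $y_i/x_i$ and use all $n$ arcs. In each of the following cases, the false model $\emptyset$ is selected with probability tending to one.*

(a) *The criterion is $G$, $m/n\to c_0\in(0,1)$, and*
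$$\beta^2<\frac{c_0}{1-c_0}\Big(1-\sqrt{1-b^2}\Big),\qquad\text{where } b=\frac{\sin\pi c_0}{\pi c_0}.$$

(b) *The criterion is ordinary squared error cross-validation, $m\to\infty$, $m/n\to0$, and $\beta$ is arbitrary.*

With half of the data used for training, (a) hides any effect with $|\beta|<0.47$, however large the sample.

## 6. Concluding remarks

Balance leaves an analyst a definite amount of freedom. Its worst-case cost in loss is $\sigma^2m/n$ for known variance and $2\sigma^2(m/n)\log(n/m)$ for unknown variance. The freedom can be used to drop weak regressors. It can be used to add useless ones under the priors with $\gamma<1/2$, but not when $\gamma>1/2$ or $\sigma^2$ is known. Small training samples and pairwise balance both restrict it.

We have not treated equality in Theorems 2.2 and 3.2, or the value $\gamma=1/2$. The description of the selectable models is proved for fixed $d$ and $m/\log n\to\infty$. It would be interesting to find it for minimal training samples, where the determinants can no longer be neglected, and for lists of all subsets in growing dimension.

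## Appendix

We begin with some facts that do not involve the scheme. With $B_n=\|e\|^2+2e'(I-P)\mu$,
$$ns(\alpha)=B_n+nL_n(\alpha)+2(Pe)'(\mu-P(\alpha)y).\tag{A.1}$$
The last term is at most $2\|Pe\|\sqrt{nL_n(\alpha)}$ in absolute value. Also $nL_n(\alpha)=n\Delta_n(\alpha)+\|P(\alpha)e\|^2$ and $\|P(\alpha)e\|^2\le\|Pe\|^2=O_p(p_n)$. Under (2.1) it follows that, uniformly in $\alpha$,
$$L_n(\alpha)=(1+o_p(1))R_n(\alpha),\qquad s(\alpha)=B_n/n+(1+o_p(1))L_n(\alpha).\tag{A.2}$$

Under (R), the law of large numbers gives $\Delta_n(\alpha)=\tau_n^2\{\delta(\alpha)+o_p(1)\}$ and $s(\alpha)=\sigma^2+\tau_n^2\delta(\alpha)+o_p(1)$. If $n\tau_n^2\to\infty$, then (A.1) gives
$$s(\alpha)-s(\alpha')=\tau_n^2\{\delta(\alpha)-\delta(\alpha')+o_p(1)\}.\tag{A.3}$$
Moreover,
$$n\{s(\alpha)-s(\alpha')\}=O_p(1)\quad\text{if }\alpha\subset\alpha'\text{ and }\delta(\alpha)=\delta(\alpha').\tag{A.4}$$
To see this, let $u$ be the vector of residuals of $y$ from its best population linear predictor based on $(1,x_\alpha)$. These residuals are orthogonal in the population to $(1,x_{\alpha'})$, so $X'(\alpha')u=O_p(\sqrt n)$. The left side of (A.4) lies between $0$ and $\|P(\alpha')u\|^2=O_p(1)$.

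A *run* is an interval of positions in $1,\dots,n$. An arc is *inside* a run if it is a subinterval of it.

**Lemma A.1.** *The proportion of arcs inside a run $I$ is $|I|/n+O(c)$. Suppose that the observations in $I$ are sorted by a variable $u_i$ with $n^{-1}\sum_i u_i^2=O_p(1)$. Then the arcs inside $I$ on which $u$ has range at most $c\lambda^2$ have proportion $|I|/n+o_p(1)$.*

*Proof.* By (1.1), $\langle|T\cap I|/m\rangle=|I|/n$. An arc that meets $I$ without being inside it contains an endpoint of $I$, and such arcs have proportion at most $2c$. This proves the first claim.

The positions of $I$ with $|u_i|\le\lambda$ form a run $I'$, and $|I\setminus I'|\le\sum_iu_i^2/\lambda^2=o_p(n)$. The differences between neighbouring values of $u$ in $I'$ sum to at most $2\lambda$. Each pair of neighbours belongs to a proportion at most $c$ of the arcs. Hence
$$\big\langle 1\{T\text{ inside }I'\}\cdot\operatorname{range}_T(u)\big\rangle\le2c\lambda .$$
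By Markov's inequality, the arcs inside $I'$ with range exceeding $c\lambda^2$ have proportion at most $2/\lambda$. □

*Proof of Lemma 2.1.* The least squares fit on $T$ does at least as well on $T$ as the full-data fit. Averaging and using (1.1) gives (a).

The first claim in (b) is clear. Next, each determinant in $a_T(\alpha)$ is the product of the mean squared residuals of the successive columns on their predecessors. Apply (a), with a column of $X$ as the response, and then Jensen's inequality. This shows that each column makes a nonnegative contribution to $\langle a_T\rangle$. □

*Proof of Theorem 2.1.* By Lemma 2.1,
$$(n-m)s(\hat\alpha)\le G(\hat\alpha)\le G(\alpha^*)\le ns(\alpha^*)+\sigma^2D(\alpha^*).$$
With (2.1) this gives
$$(1-c)\{s(\hat\alpha)-s(\alpha^*)\}\le c\,s(\alpha^*)+o_p(R_n^*).$$
Furthermore,
$$s(\alpha^*)\le\Big(\frac{\|e\|}{\sqrt n}+\sqrt{R_n^*}\Big)^2\le(1+\sqrt c)\frac{\|e\|^2}n+\Big(1+\frac1{\sqrt c}\Big)R_n^*.\tag{A.5}$$
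Thus $c\,s(\alpha^*)\le(1+o_p(1))c\sigma^2+o(R_n^*)$, and the result follows from (A.2). □

*Proof of Lemma 2.2.* We use the relative deviation inequality of Vapnik and Chervonenkis ([5], Theorem 5.1), which has the following consequence. For a class of sets of finite VC dimension there is a constant $K_1$ such that, for any distribution $Q$ and any $n\ge2$, with probability at least $1-1/n$ the empirical distribution $Q_n$ satisfies
$$Q_n(\mathcal E)\le2Q(\mathcal E)+K_1\frac{\log n}n\quad\text{for all }\mathcal E\text{ in the class}.$$
We apply this to the ellipsoids in $\mathbb R^{d+1}$ and the law $Q$ of $z_i$, whose density is bounded uniformly in $n$.

Almost surely every $C_T$ is nonsingular. The quadratic form $(z-\bar z_T)'C_T^{-1}(z-\bar z_T)$ has mean $d+1$ over the points of $T$. The ellipsoid $\mathcal E_T$ on which it is at most $2(d+1)$ therefore contains at least $m/2$ sample points. Its volume is a constant times $|C_T|^{1/2}$, so $Q(\mathcal E_T)\le K_2|C_T|^{1/2}$. Hence
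$$c/2\le2K_2|C_T|^{1/2}+K_1(\log n)/n .$$
The last term is $o(c)$, so $|C_T|$ is at least a positive constant times $c^2$. □

From now on, under (R), we work on the event of Lemma 2.2. In part (a) of Theorems 2.2 and 3.2 we put $N=\{1,\dots,d\}\setminus\alpha_0$. We may assume $N\neq\emptyset$, since we can adjoin an independent normal regressor that no candidate uses.

*Proof of Theorem 2.2.* By (A.3), (2.4) and $\lambda=o(m)$,
$$\frac{G(\alpha)-G(\alpha_0)}m=\delta(\alpha)-\delta(\alpha_0)+\langle s_T(\alpha_0)\rangle-\langle s_T(\alpha)\rangle+o_p(1).\tag{A.6}$$
By Lemma 2.1(a), both averages lie between $0$ and $\sigma^2+o_p(1)$.

(b) If $\operatorname{gap}(\alpha_0)>\sigma^2$, then (A.6) is negative for a minimizer $\alpha$ of $\delta$, with probability tending to one. If $\alpha\subsetneq\alpha_0$ and $\delta(\alpha)=\delta(\alpha_0)$, then Lemma 2.1(b) and (A.4) give
$$G(\alpha_0)-G(\alpha)\ge\sigma^2\lambda-O_p(1).\tag{A.7}$$

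(a) By (A.6), it suffices to find for each $\varepsilon>0$ a reordering such that, with probability tending to one,
$$\langle s_T(\alpha_0)\rangle\ge\sigma^2-\varepsilon,\qquad\langle s_T(\alpha)\rangle\le\varepsilon\quad\text{for all }\alpha\not\subset\alpha_0.\tag{A.8}$$
Indeed, for small $\varepsilon$, the models $\alpha\not\subset\alpha_0$ then lose because $\operatorname{gap}(\alpha_0)<\sigma^2$. The proper submodels of $\alpha_0$ lose because $\alpha_0$ is reduced.

For a given scheme, $\langle s_T(\alpha)\rangle^{1/2}$ is a seminorm of the response vector, bounded by $n^{-1/2}\|\cdot\|$. Since $\|\mu\|^2/n\to0$ in probability, we may replace the response $y$ by $e$ in (A.8).

Let $u=x_N-\eta e\mathbf 1$ for a generic observation $(x,e)$, where $\eta>0$. If $f$ and $\varphi$ are the densities of $x$ and $e$, then $(x_{\alpha_0},u,e)$ has density $f(x_{\alpha_0},u+\eta e\mathbf 1)\varphi(e)$. Since $Ee=0$,
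$$E\big|E(e\mid x_{\alpha_0},u)\big|\le E\Big[\,|e|\;\big\|f(\cdot\,,\cdot+\eta e\mathbf 1)-f\big\|_{L^1}\Big].$$
The right side tends to $0$ as $\eta\to0$, by continuity of translation in $L^1$ and dominated convergence. The conditional expectation has bounded fourth moment, so it also tends to $0$ in $L^2$. Given $\zeta>0$, we can therefore fix $\eta$ so that
$$E\operatorname{Var}(e\mid x_{\alpha_0},u)\ge\sigma^2-\zeta .$$

Partition $\mathbb R^N$ into finitely many cubes of side $\eta\zeta$ and one remaining cell that contains $u$ with probability at most $\zeta^2$. Order the observations by the cell of $u_i$, keeping the original order within each cell. Each cell then occupies a run.

Condition on the cell labels. The observations of an arc inside the run of cell $l$ are an i.i.d. sample of size $m$ from the law conditioned on that cell. On such an arc, $s_T(\alpha_0)$ converges in probability to the residual variance $\sigma_l^2$ of $e$ on $(1,x_{\alpha_0})$ under that law. By Lemma A.1 and Markov's inequality,
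$$\langle s_T(\alpha_0)\rangle\ge\sum_l\Pr(u\in\text{cell }l)\,\sigma_l^2-o_p(1)\ge\sigma^2-\zeta-o_p(1).$$
The last step holds because a cellwise linear predictor is a function of $(x_{\alpha_0},u)$.

Now let $\alpha$ contain some $j\in N$. Since $e=(x_j-u_j)/\eta$, we have $s_T(\alpha)\le\zeta^2$ on every arc inside the run of a cube. The other arcs have proportion at most $\zeta^2+o_p(1)$. On them we use $s_T(\alpha)\le m^{-1}\sum_{i\in T}e_i^2$. The Cauchy–Schwarz inequality and (1.1) give
$$\langle s_T(\alpha)\rangle\le\zeta^2+\zeta\,(Ee^4)^{1/2}+o_p(1).$$
Taking $\zeta$ small proves (A.8). □

*Proof of Theorem 3.1.* We first show that, with probability tending to one,
$$\log s_T(\alpha)\ge-(2+o(1))\lambda\quad\text{for all }\alpha\text{ and all }T\text{ with }X_T\text{ of full rank}.\tag{A.9}$$
Put $\nu=m-p_n$, so that $\nu\sim m$. Let the columns of the $m\times\nu$ matrix $U$ be an orthonormal basis of the orthogonal complement of the columns of $X_T$. Then $ms_T(\alpha)\ge\|U'y_T\|^2$ for every $\alpha$.

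By the Cauchy–Binet formula, some $\nu$ rows of $U$ have determinant at least $2^{-m/2}$ in absolute value. Condition on the errors in the other rows. Then $U'y_T$ has a density bounded by $2^{m/2}B^\nu$, where $B$ bounds the error density. A ball of radius $\rho$ in $\mathbb R^\nu$ has volume at most $(5\rho/\sqrt\nu)^\nu$. So for some constant $K_3$ and all large $n$,
$$\Pr(\|U'y_T\|^2\le mt^2)\le(K_3t)^\nu\quad\text{for all }t>0.$$
There are at most $\exp\{m(\lambda+1)\}$ sets $T$. If we take $K_3t=\exp\{-m(\lambda+2)/\nu\}$, the union bound is $\exp(-m)$. This proves (A.9).

By Lemma 2.1 and Jensen's inequality, $H(\hat\alpha)\ge(n-m)\log s(\hat\alpha)$. By (A.9) and (2.1),
$$H(\alpha^*)\le n\log s(\alpha^*)+(2+o(1))m\lambda+o_p(nR_n^*).$$
The first inequality in (A.5) shows that $s(\alpha^*)=O_p(1)$. Therefore
$$\log\frac{s(\hat\alpha)}{s(\alpha^*)}\le(2+o_p(1))c\lambda+o_p(R_n^*).$$
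The right side is $o_p(1)$. Exponentiating, and using (A.5) together with $\sqrt c\,\lambda\to0$, we get
$$s(\hat\alpha)-s(\alpha^*)\le(2+o_p(1))\sigma^2c\lambda+o_p(R_n^*).$$
Now apply (A.2). □

*Proof of Lemma 3.1.* We eliminate regressors greedily, as in a pivoted Cholesky factorization. Start with $W=\{1,\dots,d\}\setminus\alpha_0$. For each $l\in W$, compute the mean squared residual on $T$ of $x_l$ regressed on $(1,x_{\alpha_0},y,x_{W\setminus\{l\}})$. Remove from $W$ an index $j$ for which this is smallest, call the value $r_j$, and repeat until $W$ is empty. Put $\omega_j(T)=\log(t_T/r_j)$.

Order the coordinates as $x_{\alpha_0}$, then $y$, then the other regressors in the reverse order of their removal. For this order the $\omega_j(T)$ are among the summands of (2.2). They are therefore nonnegative, with sum at most $2\lambda+\kappa_T$.

If $\alpha\subset\alpha_0$, the claimed inequality is trivial. Otherwise let $J=\alpha\setminus\alpha_0$, and let $j$ be the first member of $J$ to be removed. Write $\|\cdot\|_T$ for the root mean square on $T$. The least squares fit of $y$ on $(1,x_{\alpha_0},x_J)$ has the form
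$$y=b_0+b'x_{\alpha_0}+\sum_{l\in J}b_lx_l+u,\qquad\|u\|_T^2\le s_T(\alpha).$$
When $j$ was removed, $W$ contained $J$. If $l\in J$ and $b_l\ne0$, then $-u/b_l$ equals $x_l$ minus a linear combination of $(1,x_{\alpha_0},y,x_{W\setminus\{l\}})$. The choice of $j$ therefore gives $\|u\|_T^2/b_l^2\ge r_j$. Since $\|x_l\|_T^2\le t_T$ and $r_j\le t_T$,
$$\sqrt{s_T(\alpha_0)}\le\|u\|_T+\sum_{l\in J}|b_l|\,\|x_l\|_T\le(d+1)\sqrt{s_T(\alpha)\,t_T/r_j}.$$
Taking logarithms completes the proof. □

*Proof of Theorem 3.2.* By (A.3) and (2.4),
$$\frac{H(\alpha)-H(\alpha_0)}{m\lambda}=\frac{\delta(\alpha)-\delta(\alpha_0)}{\sigma^2}+\frac1\lambda\Big\langle\log\frac{s_T(\alpha_0)}{s_T(\alpha)}\Big\rangle+o_p(1).\tag{A.10}$$

(b) Suppose that $\alpha\subsetneq\alpha_0$ and $\delta(\alpha)=\delta(\alpha_0)$. As in (A.7), Lemma 2.1(b) and (A.4) give $H(\alpha_0)-H(\alpha)\ge\lambda-O_p(1)$. This settles the case where $\alpha_0$ is not reduced.

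Next, suppose that some scheme makes $\alpha_0$ a minimizer. Put $w_j=\sigma^2\langle\omega_j(T)\rangle/\lambda$. By Lemma 3.1, (2.4) and (A.10),
$$\sum_jw_j\le2\sigma^2+o_p(1),\qquad\sum_{j\in\alpha\setminus\alpha_0}w_j\ge\delta(\alpha_0)-\delta(\alpha)-o_p(1)\quad(\alpha\in\mathcal A).$$
The constraints of (3.1) with $\alpha\subset\alpha_0$ hold automatically. Increasing each $w_j$ by $o_p(1)$ satisfies the others. Hence $\operatorname{cost}(\alpha_0)\le2\sigma^2+o_p(1)$, with a remainder that does not depend on the scheme. If $\operatorname{cost}(\alpha_0)>2\sigma^2$, this has probability tending to zero.

(a) Take an optimal $w$ in (3.1). Choose numbers $q_j>w_j/(2\sigma^2)$, $j\in N$, with $\sum_jq_j=1$. Since $\alpha_0$ is reduced,
$$2\sigma^2\sum_{j\in\alpha\setminus\alpha_0}q_j>\delta(\alpha_0)-\delta(\alpha)\quad\text{for every candidate }\alpha\ne\alpha_0.\tag{A.11}$$
Divide the observations into runs $I_j$ of lengths $nq_j+O(1)$, and sort $I_j$ by $x_j-y$. Call an arc *$j$-tight* if it is inside $I_j$ and $x_j-y$ has range at most $c\lambda^2$ on it. By Lemma A.1, the $j$-tight arcs have proportion $q_j+o_p(1)$.

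On a $j$-tight arc, the mean squared residuals of $y$ on $(1,x_j)$ and of $x_j$ on $(1,y)$ are both at most $c^2\lambda^4$. The first of these bounds gives
$$\log s_T(\alpha)\le-2\lambda+4\log\lambda\quad\text{if }j\in\alpha .$$
The second says that this one relation uses up nearly all of the budget. Indeed, (2.2) for the order $x_{\alpha_0},y,x_j,\dots$ gives
$$-\log s_T(\alpha_0)+(2\lambda-4\log\lambda)\le2\lambda+\kappa_T,$$
so $\log s_T(\alpha_0)\ge-4\log\lambda-\kappa_T$.

In the remaining cases we use (2.3). The arcs that are tight for no $j$ have proportion $o_p(1)$, and $\langle\kappa_T\rangle=O_p(1)$. Averaging therefore yields
$$\langle\log s_T(\alpha_0)\rangle\ge-o_p(\lambda),\qquad\langle\log s_T(\alpha)\rangle\le-2\lambda\sum_{j\in\alpha\setminus\alpha_0}q_j+o_p(\lambda).$$
By (A.11), the expression (A.10) is positive for all candidates $\alpha\neq\alpha_0$, with probability tending to one. □

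*Proof of Theorem 4.1.* An incorrect model has $\delta(\alpha)>0$. The first term of its criterion therefore exceeds that of $\alpha^\dagger$ by an amount of order $n$. All other terms are $O_p(m\lambda)=o_p(n)$, by Lemma 2.1(a), (2.3) and (2.4). So with probability tending to one, no scheme selects an incorrect model.

Let $\alpha\supsetneq\alpha^\dagger$ and $q=p(\alpha)-p(\alpha^\dagger)$. The argument for (A.7) gives $G(\alpha)-G(\alpha^\dagger)\ge\sigma^2\lambda-O_p(1)$, which proves (a) for $G$. By (4.1) and (A.4),
$$\begin{aligned}H_\gamma(\alpha)-H_\gamma(\alpha^\dagger)={}&(m-\theta(\alpha))\Big\langle\log\frac{s_T(\alpha^\dagger)}{s_T(\alpha)}\Big\rangle+\langle a_T(\alpha)-a_T(\alpha^\dagger)\rangle\\&+q\big\{\lambda+(1-\gamma)\langle\log s_T(\alpha^\dagger)\rangle\big\}+O_p(1).\end{aligned}\tag{A.12}$$
The first two terms are nonnegative by Lemma 2.1(b). By (2.3) and (2.4), $\langle\log s_T(\alpha^\dagger)\rangle\ge-2\lambda-O_p(1)$. Thus (A.12) is at least $q(2\gamma-1)\lambda-O_p(1)$, which completes (a).

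For (b), sort by $e_i$. Since $s_T(\alpha^\dagger)$ is at most the squared range of the errors on $T$, Lemma A.1, (2.3) and (2.4) give
$$\langle\log s_T(\alpha^\dagger)\rangle=-2\lambda+o_p(\lambda).$$
It remains to show that the first two terms of (A.12) are $o_p(\lambda)$. Then (A.12) equals $q(2\gamma-1)\lambda+o_p(\lambda)$, and for $\gamma<1/2$ the largest $q$ wins.

Condition on the errors. The regressors on each arc are then i.i.d., with covariance matrix $\Sigma$, say. Let $\Sigma_T$ be their sample covariance matrix on $T$. Let $\xi$ be the unit vector proportional to the centred errors on $T$, and put
$$Z_T=\Big\|\Sigma^{-1/2}\sum_{i\in T}\xi_i(x_i-Ex_i)\Big\|^2 .$$
Then $EZ_T=d$, and $EZ_T^2$ is bounded. Call $T$ *regular* if $\Sigma_T\succeq\Sigma/2$ and $Z_T\le m/4$.

The mean of $m$ i.i.d. variables with finite variance deviates from its expectation by a fixed amount with probability $o(1/m)$, because the squared standardized sums are uniformly integrable. Also $\Pr(Z_T>m/4)=O(m^{-2})$. Hence the irregular arcs have proportion $o_p(1/m)$. By (2.3) and (2.4), they contribute $o_p(\lambda)$ to each of the two terms.

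On a regular arc, the squared multiple correlation $\varrho_T$ of $e$ with all $d$ regressors satisfies $\varrho_T\le2Z_T/m\le1/2$. Therefore
$$m\log\frac{s_T(\alpha^\dagger)}{s_T(\alpha)}\le-m\log(1-\varrho_T)\le4Z_T .$$
Also, $a_T(\alpha)$ is bounded above by $O_p(1)$ uniformly over regular arcs. Since $\langle Z_T\rangle=O_p(1)$ and $0\le\langle a_T(\alpha)-a_T(\alpha^\dagger)\rangle\le\langle a_T(\alpha)\rangle$, both terms are $o_p(\lambda)$. □

*Proof of Theorem 5.1.* Let $M_T$ and $M$ be the second moment matrices of $(1,x_i,y_i)$ on $T$ and on the whole sample. Under pairwise balance, the mean of a variable over $T$ has the same first two moments as under simple random sampling. Since fourth moments are finite,
$$\langle M_T\rangle=M,\qquad\langle\|M_T-M\|^2\rangle=O_p(1/m).$$

With probability tending to one, the eigenvalues of $M$ lie in a fixed compact subset of $(0,\infty)$. Each of $s_T(\alpha)$, $\log s_T(\alpha)$ and $a_T(\alpha)$ is then a function of $M_T$ with bounded first and second derivatives on a ball of fixed radius about $M$. Consider the remainder of its first order Taylor expansion at $M$.

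On the ball, the remainder is $O(\|M_T-M\|^2)$. Outside the ball the same bound holds for $s_T(\alpha)$, since $0\le s_T(\alpha)\le\operatorname{tr}M_T$. For the other two functions it holds with an extra factor $O_p(\lambda)$, by (2.3) and (2.4). The linear terms average to zero, so
$$\langle s_T(\alpha)\rangle=s(\alpha)+O_p(1/m),\quad\langle\log s_T(\alpha)\rangle=\log s(\alpha)+O_p(\lambda/m),\quad\langle a_T(\alpha)\rangle=O_p(\lambda/m).$$

This gives the expansion of $G$, and also $H_\gamma(\alpha)=(n-m)\log s(\alpha)+O_p(\lambda)$. For either criterion, $n\{s(\hat\alpha)-\min_\alpha s(\alpha)\}=O_p(\lambda)$. The bound on the loss follows from (A.1), because $\|Pe\|=O_p(1)$ and $2\sqrt{nL_n(\alpha)}\le nL_n(\alpha)/\lambda+\lambda$. Finally, $\langle\log s_T(\alpha^\dagger)\rangle=O_p(1)$, so (A.12) is at least $q\lambda-O_p(1)$ for every $\gamma$. □

*Proof of Proposition 5.1.* Write $(x_i,e_i)=\rho_i(\cos\phi_i,\sin\phi_i)$, with $\phi_i$ uniform on $(-\pi/2,\pi/2)$. The signed radius $\rho_i$ is symmetric and independent of $\phi_i$, and $E\rho_i^2=2$. Since $y_i/x_i=\beta+\tan\phi_i$, the rows are sorted by angle. The ordered angles are uniformly within $o_p(1)$ of an equally spaced grid, and the attached radii remain i.i.d.

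(a) Consider the arc centred at angle $\phi$, modulo $\pi$. By the uniform law of large numbers over intervals of angles, the means of $x$ and $e$ on it tend to $0$. The means of $x^2$ and $xe$ tend to $A=1+b\cos2\phi$ and $B=b\sin2\phi$. All these limits are uniform in $\phi$. Thus
$$s_T(\emptyset)-s_T(\{1\})\to\frac{(\beta A+B)^2}{A}.$$
The averages over $\phi$ of $A$, $B$ and $1/A$ are $1$, $0$ and $(1-b^2)^{-1/2}$. Since $B^2/A=2-A-(1-b^2)/A$, the limit above has average $\beta^2+1-\sqrt{1-b^2}$. As $D(\{1\})\ge D(\emptyset)$,
$$\frac{G(\{1\})-G(\emptyset)}n\ge-(1-c_0)\beta^2+c_0\big(1-\sqrt{1-b^2}\big)+o_p(1).$$
The constant on the right is positive under the stated condition.

(b) For the model $\emptyset$, the mean squared validation error is at most $\frac n{n-m}\{s(\emptyset)+(\bar y_T-\bar y)^2\}$. By (1.1) its average is at most $\frac{2n}{n-m}s(\emptyset)=O_p(1)$.

Since $m/n\to0$, the sample covariance matrix of $(x,e)$ on the validation set tends to the identity, uniformly in $T$. With probability tending to one, the mean squared validation error of the model $\{1\}$ is therefore at least $(\hat\beta_T-\beta)^2/2$ for all $T$, where $\hat\beta_T$ is the slope fitted on $T$.

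On an arc centred at $\phi$, we have $\hat\beta_T-\beta\to\tan\phi$ in probability, at a rate that is uniform for $\phi$ in compact subsets of $(-\pi/2,\pi/2)$. The integral of $\tan^2\phi$ over $(-\pi/2,\pi/2)$ is infinite. Hence the average validation error of $\{1\}$ tends to infinity in probability. □
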